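# BatchSpec: What Adaptive Speculative Decoding Can and Cannot Learn in a Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms can tune speculative decoding while text is being generated. Their stopping time guarantees concern a single request, whereas a server decodes a batch of $B$ requests, often with one configuration per round for all of them. We study this problem for $K$ configurations, arbitrary target and autoregressive draft models, and bandit feedback, with no stationarity assumption. For mean latency and throughput, sublinear regret is achievable. The same algorithm is asymptotically within a factor $(p+1)^2/(4p)$ of the best fixed configuration for the $\ell_p$ norm of the latencies, and within $1+\frac14\ln B$ for the stopping time of the batch. For every $p>1$ and for the stopping time, linear regret is unavoidable already with $B=K=2$. Finally, for large enough batches and drafts, the optimal competitive ratio for the stopping time is $(1+o(1))\ln K/\ln\ln K$. We prove both the upper and the lower bound.

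## 1 Introduction

Speculative decoding accelerates a large language model (LLM) by letting it verify several drafted tokens in one forward pass (Leviathan et al., 2023; Chen et al., 2023). The best draft model and speculation length depend on the text. Hou et al. (2025) therefore treat configurations as the arms of a bandit. They introduce the *stopping time regret*, the number of extra rounds used compared with the best fixed arm, and ask whether it can be sublinear in the length of the text. For one request they answer yes, under either stationary means or acceptance lengths indexed by the round.

Their serving experiment goes beyond this theory. There, up to 50 requests share one speculation length, and the learner approaches the throughput of the best fixed length. Sharing changes the problem. The requests may prefer different arms, each choice moves them by different amounts, and the learner does not know which request will be the long one. Can a learner serving a batch still match the best fixed configuration? If not, what is the price? Related work is reviewed in Appendix A.

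This paper answers both questions.

- **Mean latency and throughput can be learned.** The algorithm FairSpec has regret $O(N^{5/6})$ per request for texts of mean length $N$, including under continuous batching. Its asymptotic ratio is at most $(p+1)^2/(4p)$ for the $\ell_p$ latency and at most $1+\frac14\ln B$ for the stopping time (Theorem 4.3). The last number is below 2 for all $B\le 50$.
- **Tail latency and the stopping time cannot.** For every $p>1$ and for the stopping time, all algorithms have linear regret, even when the draft models are known (Theorem 5.2).
- **The price is $(1+o(1))\ln K/\ln\ln K$.** The algorithm ScoutSpec attains this ratio for the stopping time at every batch size (Theorem 5.1). The leading constant is optimal (Corollary 5.3).

Both algorithms rest on one inequality (Lemma C.1). If arms are switched at exponentially distributed times, the resulting speed is asymptotically at least the average of the arms' speeds on the traversed text, however irregular that text is.

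## 2 Preliminaries

**Speculative Decoding.** A target model $P$ generates tokens until EOS, which we assume occurs almost surely. Arm $i\in[K]$ consists of an autoregressive draft model $Q_i$ and a speculation length $L_i\le L$. In a round with arm $i$, each drafted position outputs token $v$ by acceptance with probability $\min\{P(v),Q_i(v)\}$. It outputs $v$ by correction with probability $(P(v)-Q_i(v))_+$, which ends the round. After $L_i$ acceptances, one bonus token is drawn from $P$. Greedy decoding is the case of point masses.

**Batched Serving.** There are $R$ requests. A scheduler admits them between rounds, using any rule based on the past, and at most $B$ are active at once. A round with arm $i$ takes a known time $c_i\in[1,\bar c]$ that depends only on the arm, as in a full or padded batch. Taking $c_i=1$ counts calls to the target model. A batch is *static* if $R=B$ and all requests are admitted at time 0.

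**Notations.** Put $\Lambda=\bar c(L+1)$. The notation $O(\cdot)$ hides factors polynomial in $B,K,L,\bar c$, and "polynomial" always refers to these four parameters. The notations $\lesssim$, $\Theta$ and $\Omega$ hide only absolute constants.

## 3 Bandits for Batched Speculative Decoding

In each round of the BatchSpec protocol, the learner selects one arm. Every active request performs a round with that arm, and the learner sees the output tokens.

The *latency* $F_b$ is the time from the admission of request $b$ to its EOS. Let $T_{b,i}$ be this time when arm $i$ is always used. Define
$$\|F\|_p=\Big(\mathbb E\,\frac1R\sum_bF_b^p\Big)^{1/p},\qquad \|T_i\|_p=\Big(\mathbb E\,\frac1R\sum_bT_{b,i}^p\Big)^{1/p}.$$
For a static batch, the *stopping time* is $\mathrm{ST}=\max_bF_b$.

The following representation places all algorithms on one probability space. The *position* of a request is the number of tokens it has generated.

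**Proposition 3.1.** *Every run has the same law as the following one. First draw, independently of the learner, the texts, their lengths $N_b$, and maps $f_{b,i}$. Then let a round with arm $i$ move request $b$ from position $x$ to $f_{b,i}(x)\le N_b$. Each $f_{b,i}$ is nondecreasing, and $x+1\le f_{b,i}(x)\le x+L+1$.*

We call this draw the *environment*. Our upper bounds hold for each environment separately and use only the stated properties of the maps. The benchmark for the stopping time is $T^*=\min_i\max_bT_{b,i}$, whose mean is at most the expected stopping time of every fixed arm.

Extend the maps by $f_{b,i}(x)=x+1$ for $x\ge N_b$. The *clock* $\tau_{b,i}$ is the piecewise linear function with $\tau_{b,i}(f_{b,i}^k(0))=kc_i$. It measures the time arm $i$ alone needs to reach a position. Its slopes lie in $[1/(L+1),\bar c]$, and $T_{b,i}=\tau_{b,i}(N_b)$. Placing $x$ between consecutive points of the orbit of 0 and using monotonicity gives
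$$\big|\tau_{b,i}(f_{b,i}^k(x))-\tau_{b,i}(x)-kc_i\big|\le c_i.\tag{1}$$
Two further facts are immediate. Inserting extra rounds into a sequence of arms never decreases a final position. Also, every algorithm has $F_b\le\bar cN_b\le\Lambda T_{b,i}$.

**Question:** *For which objectives is sublinear regret possible in a batch? When it is impossible, what is the best ratio to the best fixed arm?*

**Why is a batch different?** Two examples with $c_i=1$ and constant acceptance lengths show the difficulties.

First, tokens per round is the wrong reward for latency. Let arm 1 advance two requests by $(9,1)$ tokens and arm 2 by $(6,3)$, with lengths $(9n,n)$. Arm 1 yields more tokens per round. Its total latency is $2n$, against $11n/6$ for arm 2.

Second, knowing the acceptance lengths does not suffice. Let arm $i\in\{1,2\}$ advance request $i$ by two tokens and the other request by one. The lengths are $(2n,n)$ or $(n,2n)$ with equal probability, so $T^*=n$. Nothing is revealed until a request reaches position $n$, at some round $t\ge n/2$. At that round the long request has expected position $3t/2$. Hence $\mathbb E\,\mathrm{ST}\ge t+n-3t/4\ge 9n/8$.

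## 4 Minimizing the Latency

### 4.1 Two Subroutines

Our algorithms work in blocks. A block *tracks* the requests active at its start. A tracked request that finishes is simulated until the block ends, advancing one position per round. Execution pauses whenever the batch is empty.

Let $G_{b,i}$ be the increase of $\tau_{b,i}$ during the block. This is the time arm $i$ would have needed for the text that request $b$ actually produced. Both subroutines take a parameter $H\ge H_0$, where $H_0$ is a sufficiently large polynomial, and set $m=\lceil H^{1/4}\rceil$.

> **Algorithm 1: Probe(plan, $H$).** The plan is a list of arms of total time at most $2H$.
>
> 1. Divide the positions ahead of each tracked request into cells of length $m(L+1)$. A request is *fresh* before the first round, and whenever the latest round moved it into a new cell. Set all $\widehat G_{b,i}=0$ and $\beta=1/(mBK)$.
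> 2. Before each planned round, draw at most one pair $(b,i)$, each with probability $\beta$.
> 3. If $(b,i)$ is drawn and $b$ is fresh, insert a *probe*: play arm $i$ until $b$ leaves its cell, and add the time used, divided by $\beta$, to $\widehat G_{b,i}$.
> 4. Play the planned round and return to line 2. After $6m^2$ probes, make no more draws.

**Proposition 4.1.** *The probes take time $O(H^{3/4})$ surely, and $\mathbb E|\widehat G_{b,i}-G_{b,i}|=O(H^{3/4})$ for all $b,i$.*

> **Algorithm 2: Mix($\pi,H$).** Here $\pi$ is a distribution on the arms.
>
> 1. Independently for $k\le m^3$, draw $I_k\sim\pi$ and an exponential variable $E_k$ of mean $H/m^3$.
> 2. The plan consists of $m^3$ epochs. Epoch $k$ plays $I_k$ for $\lceil E_k/c_{I_k}\rceil+1$ rounds.
> 3. If $|\sum_kE_k-H|>m^3$, replace the plan by $\lceil H/c_1\rceil$ rounds of arm 1.
> 4. Run Probe(plan, $H$) and clip the estimates to $[H/(2\Lambda),2\Lambda H]$.

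**Proposition 4.2.** *Mix takes time $H\pm O(H^{3/4})$ surely. For every tracked $b$ and every $i$, we have $G_{b,i}\in[H/(2\Lambda),2\Lambda H]$, $\mathbb E|\widehat G_{b,i}-G_{b,i}|=O(H^{3/4})$, and*
$$\mathbb E\Big(\sum_i\pi_i\frac H{G_{b,i}}-1\Big)_+=O(H^{-1/4}).\tag{2}$$

The ratio $H/G_{b,i}$ is the speed of arm $i$ relative to the mixture on request $b$. Thus (2) says that, for each request, the mixture is essentially at least as fast as the average arm.

### 4.2 Upper Bounds for the Latency

**Algorithm Design.** FairSpec rewards an arm by its relative speed, averaged over the batch. It takes an integer $m$ and a convex, strictly increasing $C^1$ function $W$ with $W(0)=0$. Put $\omega(k)=(W(k)-W(k-1))^2$.

> **Algorithm 3: FairSpec($m,W$).** Start with uniform $\pi$, set $H=m^4$, and repeat:
>
> 1. Run Mix($\pi,H$). Let $k_b$ be the number of blocks that have tracked $b$, including this one.
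> 2. With sums over the tracked requests, set $r_i=\sum_b\omega(k_b)(H/\widehat G_{b,i})\big/\sum_b\omega(k_b)$.
> 3. Replace $\pi$ by the Euclidean projection of $\pi+r/m$ onto the simplex.

In a static batch all $k_b$ are equal, so the algorithm does not depend on $W$.

**Theoretical Analysis.**

**Theorem 4.3 (Upper Bound).** *Let $m^4\ge H_0$ and $p\ge1$. For any scheduler, FairSpec with $W(u)=u^{(p+1)/2}$ satisfies*
$$\|F\|_p\le\big(1+O(1/m)\big)\frac{(p+1)^2}{4p}\min_i\|T_i\|_p+O(pm^5).$$
*For a static batch, this holds for all $p$ simultaneously, and also*
$$\mathbb E\,\mathrm{ST}\le\big(1+O(1/m)\big)\big(1+\tfrac14\ln B\big)\,\mathbb E\,T^*+O(m^6).$$

At $p=1$ the constant is 1. If the mean text length is at most $N$, choosing $m=\lceil\max\{H_0^{1/4},N^{1/6}\}\rceil$ gives
$$\|F\|_1-\min_i\|T_i\|_1=O(N^{5/6}),$$
uniformly in the number of requests.

This also controls throughput. If all requests wait in a queue that keeps the batch full, the total serving time is at most $B^{-1}\sum_bF_b+\bar c\max_bN_b$. Arm $i$ needs at least $B^{-1}\sum_bT_{b,i}$. For long queues of long requests, the throughput of FairSpec is therefore asymptotically at least that of the best fixed arm.

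## 5 Minimizing the Stopping Time

### 5.1 Upper Bound for the Stopping Time

**Algorithm Design.** ScoutSpec keeps a guess $h$ of $T^*$ and a set $S$ of arms that might finish within time $h$. If a request survives a mixture over $S$ lasting slightly longer than $h$, then by (2) it disqualifies a fraction of $S$.

Before paying for this mixture, the algorithm tries many random arms briefly. An arm that is very fast on a surviving request exposes the same evidence at a small cost. If these trials fail, such arms are probably rare. The best arm is one of them in most stages, so the algorithm can greatly increase their weights.

For $K$ above an absolute constant, set
$$d=\ln K,\qquad\varepsilon=1/\ln d,\qquad\delta=\varepsilon^{-6}/d,\qquad\gamma=\varepsilon^{-11}/d.$$
In this algorithm, clock increments stop at $N_b$. Simulated positions contribute exactly $c_i$ each, and we subtract this known amount from the estimates.

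> **Algorithm 4: ScoutSpec.** Start with $h=h_0$, a sufficiently large polynomial, $S=[K]$, and the uniform distribution $v$ on $[K]$. Repeat the following *stage* until all requests finish.
>
> 1. Draw $\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ arms independently from $v$. Plan $\lceil3\delta h/c_i\rceil+1$ rounds for each drawn arm $i$. Run Probe(plan, $h$), obtaining $\widehat G^1$.
> 2. *Short stage.* If, for some $b$, at least $\varepsilon|S|$ arms $j\in S$ have $\widehat G^1_{b,j}>(1+\varepsilon)h$, delete them from $S$ and go to line 5.
> 3. *Long stage.* Otherwise run Mix($\mathrm{Unif}(S),(1+8\varepsilon)h$), obtaining $\widehat G^2$. Delete from $S$ every $j$ with $\widehat G^2_{b,j}>(1+\varepsilon)h$ for some unfinished $b$.
> 4. Let $\widehat A$ contain the arms $i\in[K]$ with $\widehat G^1_{b,i}+\widehat G^2_{b,i}\le2\delta h$ for some unfinished $b$. Multiply $v_i$ by $\gamma$ for $i\notin\widehat A$, and normalize $v$.
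> 5. If $S$ is empty, set $h\leftarrow(1+\varepsilon)h$, $S\leftarrow[K]$, and $v\leftarrow\frac12v+\frac12\mathrm{Unif}([K])$.

**Theoretical Analysis.**

**Theorem 5.1 (Upper Bound).** *For every static batch, ScoutSpec satisfies*
$$\mathbb E\,\mathrm{ST}\le(1+o(1))\frac{\ln K}{\ln\ln K}\,\big(\mathbb E\,T^*+h_0\big),$$
*where the $o(1)$ term depends only on $K$ and vanishes as $K\to\infty$.*

### 5.2 Lower Bound for the Stopping Time

All round times in this subsection equal 1.

**Theorem 5.2 (Lower Bound).** *The following hold under greedy decoding for every randomized algorithm, even one that knows the draft models.*

*(a) Let $M\ge2$, $D,L\ge1$, $B=K=M^D$ and $a=\frac1M\sum_{k=1}^M\frac k{k+L}$. There are static instances with $T^*\to\infty$ on which*
$$\liminf\frac{\mathbb E\,\mathrm{ST}}{T^*}\ge\frac{1+Da}{1+D/(L+1)}>1.$$

*(b) Let $p>1$, $B=K=2$ and $L=1$. There are static instances with $T^*\to\infty$ on which $\liminf\|F\|_p/\min_i\|T_i\|_p>1$.*

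Let $\rho(B,K,L)$ be the infimum of the numbers $\rho$ for which some algorithm guarantees $\mathbb E\,\mathrm{ST}\le\rho\,\mathbb E\,T^*+C$ on all static instances. The constant $C$ may depend on $B,K,L$ and $\rho$.

**Corollary 5.3 (Tightness Result).** *For $B\ge K\ge16$ and $L\ge1$,*
$$\rho(B,K,L)=\Theta\Big(\min\Big\{L,\frac{\ln K}{\ln\ln K}\Big\}\Big).$$
*If also $L\ge\ln K$, then $\rho(B,K,L)=(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$.*

Since $\|F\|_p\ge B^{-1/p}\,\mathbb E\,\mathrm{ST}$, taking $B=K=\lceil e^p\rceil$ and $L\ge\ln K$ also gives a lower bound of $\Omega(p/\ln p)$ on the $\ell_p$ ratio for large $p$.

## 6 Conclusions and Discussions

Among the $\ell_p$ latency objectives, sublinear regret survives batching exactly when $p=1$. For the stopping time, the worst-case price is $(1+o(1))\ln K/\ln\ln K$. These results are theoretical, and the additive terms are not optimized. The asymptotics in $K$ set in slowly, so at practical sizes $1+\frac14\ln B$ is the more informative ratio.

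**Remaining Gaps.** We do not claim that the exponent $5/6$ is optimal. With arbitrarily many arms and long drafts, the best ratio lies between $(1-o(1))\ln B/\ln\ln B$ and $1+\frac14\ln B$.

**Other Drafters and Costs.** Medusa- and EAGLE-type drafts depend on where a round begins, so their maps need not be monotone. The upper bounds do not cover them. They also do not cover round times that change as a batch shrinks.

## A Related Works

**Speculative Decoding.** The closest work is Hou et al. (2025). Kim et al. (2026) bound stopping time regret under i.i.d. acceptance rates, and Huang et al. (2026) study wall-time regret. Liu et al. (2025) evaluate all drafters on the verified text and bound regret in acceptance probability or acceptance length. These analyses follow one sequence. Wang et al. (2026), Gandhi and Kozyrakis (2026) and CORE-DRAFT (2026) design controllers for batches, some with a separate length for each request. We know of no earlier worst-case guarantee on completion times against the best shared arm. The conditioning on the output text in Proposition 3.1 also appears in Zhao and Cai (2026).

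**Online Learning.** Our benchmark is a form of policy regret (Arora et al., 2012), but the relative positions of the requests retain an unbounded memory of past actions. Kesselheim and Singla (2020) obtain logarithmic ratios for vector costs indexed by the round. Here each coordinate advances through its own text. We borrow projected gradient updates from Zinkevich (2003) and mixing with the uniform distribution from Herbster and Warmuth (1998).

**Scheduling.** With constant speeds, the reward of FairSpec approximates the gradient of the proportional fairness objective of Kelly et al. (1998). Im et al. (2018) analyze that objective for jobs of unknown size with a fixed polytope of rates, and also use a hierarchical lower bound construction. Weighting jobs by a power of their age appears in Edmonds et al. (2011). In our problem the rates vary with position and are observed only for the arm played.

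## B Proofs of Main Results

In the upper bound proofs we fix the environment, so expectations are over the run. Averaging over environments then gives the statements, using Minkowski's inequality for $\|\cdot\|_p$.

### B.1 Proof of Proposition 3.1

For each request, draw its text $x_1,\dots,x_{N_b}$ from $P$, together with independent uniform variables $U_n$. Call position $n$ *rejected by $i$* if $U_n>Q_i(x_n\mid x_{<n})/P(x_n\mid x_{<n})$. Let $f_{b,i}(x)$ be the minimum of $N_b$, $x+L_i+1$, and the first position after $x$ rejected by $i$.

A run processes each position once, with an arm chosen before that position is revealed. Given the past, a drafted position holds $v$ and is accepted with probability $\min\{P(v),Q_i(v)\}$. It holds $v$ and is rejected with probability $(P(v)-Q_i(v))_+$. A bonus position has law $P$. These are the transition probabilities of Section 2. Each of the three terms defining $f_{b,i}$ is nondecreasing in $x$. ∎

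### B.2 Proof of Theorem 4.3

Fix an arm $i$. Let $n_b$ be the number of blocks that track $b$, and put $t_b=T_{b,i}/H+2\Lambda$. Below, $\theta=O(1/m)$.

**Step 1: A weighted inequality.** We show that
$$\mathbb E\sum_b\frac{W(n_b)^2}{t_b}\le(1+\theta)\,\mathbb E\sum_b\int_0^{n_b}W'(u)^2\,du+m\,\mathbb E\sum_bW'(n_b)^2.\tag{3}$$

Let $\pi^s,r^s$ be the vectors in block $s$, and put $\Delta_s=\|\pi^s-e_i\|_2^2\le2$. Projection is a contraction and $0\le r^s_j\le2\Lambda$, so
$$r^s_i-\langle\pi^s,r^s\rangle\le\frac m2(\Delta_s-\Delta_{s+1})+\frac{2K\Lambda^2}m.$$
Multiply by $\sum_b\omega(k_b)$, sum over $s$, and group the terms by request. The blocks tracking $b$ are consecutive and $\omega$ is nondecreasing. By summation by parts, the $\Delta$ terms of request $b$ contribute at most $m\omega(n_b)$, where $\omega(0)=0$.

The weights of a block are known at its start, so Proposition 4.2 applies conditionally. It lets us replace each $H/\widehat G_{b,j}$ by $H/G_{b,j}$, and then bound $\sum_j\pi^s_jH/G_{b,j}$ by 1, at expected cost $O(1/m)$ per unit weight. Write $g_{b,k}$ for $G_{b,i}/H$ in the $k$-th block tracking $b$. We obtain
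$$\mathbb E\sum_b\sum_{k\le n_b}\frac{\omega(k)}{g_{b,k}}\le(1+\theta)\,\mathbb E\sum_b\sum_{k\le n_b}\omega(k)+m\,\mathbb E\sum_b\omega(n_b).$$

Only the last block can pass $N_b$, so $\sum_kg_{b,k}\le t_b$. By Cauchy–Schwarz,
$$W(n_b)^2=\Big(\sum_{k\le n_b}\sqrt{\omega(k)}\Big)^2\le t_b\sum_{k\le n_b}\frac{\omega(k)}{g_{b,k}}.$$
Finally, $\omega(k)\le\int_{k-1}^kW'^2\le W'(k)^2$. This proves (3).

**Step 2: The $\ell_p$ latency.** Put $\alpha=(p+1)^2/(4p)$. For $W(u)=u^{(p+1)/2}$, inequality (3) reads
$$\mathbb E\sum_b\frac{n_b^{p+1}}{t_b}\le\alpha\,\mathbb E\sum_b\big((1+\theta)n_b^p+pm\,n_b^{p-1}\big).$$
Divide by $R$. By Hölder's inequality, the left side is at least $\|n\|_p^{p+1}/\|t\|_p$, and the mean of $n_b^{p-1}$ is at most $\|n\|_p^{p-1}$. Hence
$$\|n\|_p^2\le\alpha\|t\|_p\big((1+\theta)\|n\|_p+pm\big),$$
which implies $\|n\|_p\le(1+\theta)\alpha\|t\|_p+pm$. A request is active in at most $n_b+1$ blocks, each of duration at most $(1+\theta)H$. The first bound follows.

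**Step 3: The stopping time.** Let $i$ attain $T^*$. In a static batch, (3) holds for every admissible $W$, so $W$ may depend on $T^*$. Set
$$\lambda=(1+\theta+4/m)\big(\max_bt_b+m^2\big),\qquad u_1=\frac\lambda2+\frac\lambda4\ln B,$$
$$W'(u)=\min\big\{\sqrt B,\max\{1,e^{2u/\lambda-1}\}\big\},\qquad\phi(u)=\frac{W(u)^2}\lambda-\int_0^uW'^2.$$
We have $W'(u)^2\le1+(4/\lambda)\int_0^uW'^2$ and $\lambda\ge m^2$. Thus (3) gives $\mathbb E\sum_b\phi(n_b)\le mB$.

On $[0,\lambda/2]$, $\phi(u)=u^2/\lambda-u$. On $[\lambda/2,u_1]$, we have $W'=2W/\lambda$, so $\phi=-\lambda/4$. Beyond $u_1$, $\phi(u)=-\lambda/4+B(u-u_1)^2/\lambda$. In all cases,
$$\phi(u)\ge-\lambda/4+B(u-u_1)_+^2/\lambda.$$
It follows that $\mathbb E(\max_bn_b-u_1)_+^2\le\lambda^2/4+\lambda m$. Therefore
$$\mathbb E\max_bn_b\le u_1+\lambda/2+m=\lambda\big(1+\tfrac14\ln B\big)+m.$$
Multiplying by $(1+\theta)H$ completes the proof. ∎

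### B.3 Proof of Theorem 5.1

Let $i^*$ attain $T^*$, and put $T=\max\{T^*,h_0\}$. Take $K$ large, so that $\varepsilon,\gamma$ are small and $\delta\le\varepsilon$. For large polynomial $h_0$, line 1 takes time $\lesssim\varepsilon^4h$, including probes. An entire long stage takes at most $(1+10\varepsilon)h$.

**Step 1: Accurate blocks.** Call a block *accurate* if all estimates are within $\delta h/2$ and, for a Mix block, the sum in (2) is at most $1+\varepsilon$ for every $b$. By Markov's inequality, a block is inaccurate with conditional probability $O(h^{-1/4})$.

After an accurate Mix block, consider an unfinished request $b$. The fraction of $j\in S$ with $G_{b,j}\le(1+2\varepsilon)h$ is at most
$$\frac{(1+\varepsilon)(1+2\varepsilon)}{1+8\varepsilon}\le1-\varepsilon.\tag{4}$$
All the other arms of $S$ are deleted. So, while blocks are accurate, every nonfinal stage deletes at least $\varepsilon|S|$ arms, and each guess lasts $\lesssim d/\varepsilon$ stages.

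Summing over the geometric sequence of guesses, an inaccurate block ever occurs with probability $O(h_0^{-1/4})$. Choose $h_0$ to make this at most $1/\Lambda$. Since $\mathrm{ST}\le\Lambda T^*$, this event contributes at most $T^*$ to the expectation. It remains to bound the time spent in stages that precede any inaccurate block.

In those stages, $i^*$ is never deleted once $h\ge T^*$. Hence $h\le(1+\varepsilon)T$ throughout, and
$$\sum_{\text{stages}}h\lesssim dT/\varepsilon^2.\tag{5}$$
All short stages together therefore take time $\lesssim d\varepsilon^2T$. The same geometric sum shows that all stages with $h<\varepsilon^4T$ take time $\lesssim d\varepsilon^2T$.

**Step 2: Fast arms are usually rare in long stages.** At the start of a stage, let $x_b$ be the positions. Define $A$ as the set of arms $i$ for which there are a request $b$ and a position $y\in[x_b,N_b]$ such that

- $\tau_{b,i}(y)-\tau_{b,i}(x_b)\le3\delta h$, and
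- at least $\varepsilon|S|$ arms $j\in S$ have $\tau_{b,j}(y)-\tau_{b,j}(x_b)>(1+2\varepsilon)h$.

This set is determined before the draws in line 1. If an arm of $A$ is drawn, then (1) and monotonicity show that the corresponding request reaches $y$. With accurate estimates, the stage is then short.

In an accurate long stage, $\widehat A\subseteq A$. To see this, take $y$ to be the final position of the unfinished request in line 4. The first condition follows from accuracy and the second from (4).

Call a stage *unlucky* if $v(A)\ge\gamma$ but no arm of $A$ is drawn. This has conditional probability at most $\gamma$. By (5), the expected time in unlucky stages is $\lesssim\gamma dT/\varepsilon^2=\varepsilon^{-13}T$. Every other long stage has $v(\widehat A)<\gamma$, so its normalizing factor in line 4 is at most $2\gamma$.

**Step 3: Counting long stages.** Consider the nonfinal long stages with $h\ge\varepsilon^4T$. Let $b^*$ be a request that finishes last. It is unfinished after each of these stages.

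If $i^*\notin\widehat A$, then $\tau_{b^*,i^*}$ increases by more than $\delta h\ge\delta\varepsilon^4T$ during the stage. Its total increase is at most $T$. Thus at most $1/(\delta\varepsilon^4)=d\varepsilon^2$ of these stages have $i^*\notin\widehat A$.

Let $\Phi$ count those that have $i^*\in\widehat A$ and are not unlucky. When the guess first satisfies $h\ge\varepsilon^4T$, we have $v_{i^*}\ge1/(2K)$. From then on, this weight changes as follows.

- Each of the $\Phi$ stages multiplies it by at least $1/(2\gamma)$.
- Each stage with $i^*\notin\widehat A$ multiplies it by at least $\gamma$.
- Each of the $\lesssim\varepsilon^{-2}$ further changes of guess multiplies it by at least $1/2$.
- No other update in a nonfinal stage decreases it.

Since $v_{i^*}\le1$, for an absolute constant $C$ we get
$$\Phi\ln\frac1{2\gamma}\le\ln(2K)+d\varepsilon^2\ln\frac1\gamma+C\varepsilon^{-2}=(1+o(1))d.$$
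Also $\ln(1/(2\gamma))=(1-o(1))\ln d$. Hence $\Phi\le(1+o(1))d/\ln d$.

Each stage takes at most $(1+o(1))T$. Adding the final stage and all preceding contributions gives
$$\mathbb E\,\mathrm{ST}\le(1+o(1))\frac d{\ln d}T+C\big(d\varepsilon^2+\varepsilon^{-13}\big)T.$$
The last term is $o(d/\ln d)\,T$. ∎

### B.4 Proof of Theorem 5.2

**Step 1: The instances.** Index both requests and arms by $[M]^D$, and draw a uniform secret $s\in[M]^D$. Divide positions into $D$ levels of length $n$, followed by a last level of length $n'$, where $n,n'>L$.

The target outputs one filler token until EOS. Request $b\ne s$ ends at position $jn$, where $j$ is the first index with $b_j\ne s_j$. Request $s$ ends at position $Dn+n'$.

All speculation lengths equal $L$. On level $j\le D$ of request $b$, drafter $i$ predicts the filler if $i_j=b_j$. In every other case it predicts a token that the target never outputs. The drafters do not depend on $s$.

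Arm $s$ predicts correctly on all levels of each request except that request's final level. For $n'=n$, this gives
$$T^*\le n+Dn/(L+1)+1.\tag{6}$$

**Step 2: The cost of one level.** Let $\mathcal B_j=\{b:b_{\le j}=s_{\le j}\}$. Let $t_j$ be the first round after which some member of $\mathcal B_j$ has position at least $jn$, with $t_0=0$. Fix the learner's random bits and $s_{<j}$. At time $t_{j-1}$, all members of $\mathcal B_{j-1}$ have position at most $(j-1)n+L<jn$. The run so far therefore does not depend on $s_j$.

Continue the run on the auxiliary instance in which every member of $\mathcal B_{j-1}$ ends at $jn$. For $z\in[M]$, let $u_z$ be the number of further rounds until a member with $b_j=z$ reaches $jn$. The real run agrees with this one until the round in which a member with $b_j=s_j$ reaches $jn$. Whether a round reaches $jn$ does not depend on the token at $jn$. Hence $t_j-t_{j-1}=u_{s_j}$.

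Let $w_z$ count the rounds among the first $u_z$ whose arm has $j$-th coordinate $z$. Only these rounds can advance a member with $b_j=z$ by more than one position within level $j$. Thus $u_z+Lw_z\ge n-L$.

Let $u$ be the $k$-th smallest of the $u_z$, and sum this inequality over the $k$ smallest. The corresponding $w_z$ count disjoint sets of rounds among the first $u$, so $(k+L)u\ge k(n-L)$. Since $s_j$ is uniform,
$$\mathbb E(t_j-t_{j-1})\ge a(n-L).$$

**Step 3: Conclusion.** After $t_D$, request $s$ needs at least $n'-L$ more rounds. So for some fixed secret,
$$\mathbb E F_s\ge Da(n-L)+n'-L.$$
Taking $n'=n\to\infty$ and using (6) proves (a). The ratio exceeds 1 because $a>1/(L+1)$.

For (b), take $M=2$ and $D=L=1$, so $a=7/12$. Put $n'=\kappa n$, where $\kappa$ is an integer with $\kappa^{p-1}>12$. Under arm $s$, the sum of the $p$-th powers of the latencies is at most $((\kappa+1/2)^p+1+o(1))n^p$. By Jensen's inequality, the learner's expected sum is at least $((\kappa+7/12)^p-o(1))n^p$. The latter constant is larger, because
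$$(\kappa+7/12)^p-(\kappa+1/2)^p\ge p\kappa^{p-1}/12>1.\qquad∎$$

### B.5 Proof of Corollary 5.3

The upper bound follows from Theorem 5.1 and $\mathrm{ST}\le(L+1)T^*$. For bounded $K$, first duplicate arms until ScoutSpec is defined.

For the lower bound, $\rho\ge1$ handles bounded $K$. Otherwise apply Theorem 5.2(a) with
$$L'=\min\{L,\lceil\ln K\rceil\},\qquad M=\lceil\ln K\ln\ln K\rceil,\qquad D=\lfloor\ln K/\ln M\rfloor.$$
Pad the instance with duplicate arms and requests of length one. Then $D=(1-o(1))\ln K/\ln\ln K$, and $a\ge1-(L'/M)\ln(1+M/L')=1-o(1)$. The ratio is at least $\frac a2\min\{D,L'+1\}$. If $L\ge\ln K$, then $D/(L'+1)\to0$, and the ratio is at least $(1-o(1))D$. ∎

## C Supporting Propositions

### C.1 The Switching Inequality

**Lemma C.1.** *Let $\tau_1,\dots,\tau_K$ be continuous piecewise linear functions with slopes in $[1/(L+1),\bar c]$, and let $J\ge2$. Independently draw $I_k\sim\pi$ and exponential variables $E_k$ of mean $\mu$. Starting at $X_0=x$, define $X_k$ by*
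$$\tau_{I_k}(X_k)=\tau_{I_k}(X_{k-1})+E_k.$$
*Then $\Gamma_i=\tau_i(X_J)-\tau_i(x)$ satisfies*
$$\sum_i\pi_i\frac{J\mu}{\mathbb E\Gamma_i}\le1+\frac{2+\Lambda^2\ln K}J.$$

*Proof.* Rescale time so that $\mu=1$, and discard arms with $\pi_i=0$. The ratio of any two slopes remains at most $\Lambda$. Let $\nu$ be the sum of the densities of $X_1,\dots,X_{J-1}$, so that $\int\nu=J-1$.

For $z\ge x$, let $q_i(z)$ be the probability that $X_{k-1}\le z<X_k$ and $I_k=i$ for some $k\le J$. Conditioning on $X_{k-1}$ gives
$$q_i(z)=\pi_ie^{\tau_i(x)-\tau_i(z)}+\pi_i\int_x^z\nu(y)e^{\tau_i(y)-\tau_i(z)}\,dy.$$
Thus $q_i$ is positive and locally absolutely continuous, with $q_i'=-\tau_i'q_i+\pi_i\nu$ almost everywhere.

Put $q=\sum_iq_i=\mathbb P(X_J>z)$ and $\sigma_i=q_i/q$. Since $q'\le0$ and $\ln\sigma_i\le0$,
$$(q\ln\sigma_i)'=q'\ln\sigma_i-q'+q\frac{q_i'}{q_i}\ge-\tau_i'q+\frac{\pi_i\nu}{\sigma_i}.$$
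The function $q\ln\sigma_i$ starts at $\ln\pi_i$ and is never positive. Also $\int_x^\infty\tau_i'q=\mathbb E\Gamma_i$. Integration and Cauchy–Schwarz therefore give
$$\mathbb E\Gamma_i+\ln\frac1{\pi_i}\ge\pi_i\int\frac\nu{\sigma_i}\ge\frac{\pi_i(J-1)^2}{\int\nu\sigma_i}.$$
Because $\sum_i\sigma_i=1$, it follows that
$$\sum_i\frac{\pi_i}{\mathbb E\Gamma_i+\ln(1/\pi_i)}\le\frac1{J-1}.$$

The slope ratio gives $\mathbb E\Gamma_i\ge J/\Lambda$. Removing the logarithms from the denominators thus increases the sum by at most $(\Lambda/J)^2\sum_i\pi_i\ln(1/\pi_i)\le(\Lambda/J)^2\ln K$. Multiply by $J$ and use $J/(J-1)\le1+2/J$. ∎

### C.2 Proof of Proposition 4.1

Take $H_0$ large enough that $m\ge12(L+1)$. A probe has at most $m(L+1)$ rounds and takes time at most $m\Lambda$. This gives the bound on the probing time. During one probe, each request enters at most $L+1$ cells. In the whole block, each request therefore visits at most $1+2H/m+6(L+1)m^2\le3m^3$ cells.

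Call a cell *examined* if its request is fresh in it at a draw. No cell is examined twice. The conditional probabilities of starting a probe sum to at most $\beta KB\cdot3m^3=3m^2$. The number of probes minus this sum is a martingale with variance at most $3m^2$. By Chebyshev's inequality, the cap of $6m^2$ is reached with probability at most $1/(3m^2)$.

Fix $(b,i)$. For each examined cell of $b$, let $Z\le m\Lambda$ be the time a probe with arm $i$ would take. It is determined before the draw. Thus $\widehat G_{b,i}-\sum Z$ is a martingale with variance at most $3m^3(m\Lambda)^2/\beta=O(m^6)$.

Such a probe starts and ends at most $L$ positions past the respective cell boundaries. By (1), $Z$ differs from the clock increment across the cell by at most $\Lambda$. These errors total $O(m^3)$.

If the cap is not reached, every visited cell is examined except those entered during a probe or in the last round. These $O(m^2)$ cells and the final partial cell each contribute error $O(m)$. If the cap is reached, $|\sum Z-G_{b,i}|=O(m^4)$. Altogether, $\mathbb E|\widehat G_{b,i}-G_{b,i}|=O(m^3)=O(H^{3/4})$. ∎

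### C.3 Proof of Proposition 4.2

Epoch $k$ takes time between $E_k$ and $E_k+2\bar c$. The executed plan therefore takes time $H\pm O(m^3)$, and so does the block including probes. A round of duration $c$ increases every clock by between $c/\Lambda$ and $\Lambda c$, which gives the range of $G_{b,i}$. Proposition 4.1 gives the estimation bound, and clipping cannot increase the error.

It remains to prove (2). Put $\mu=H/m^3\le m$. The variance of $\sum_kE_k$ is at most $m^5$, so the plan is replaced with probability at most $1/m$. This event contributes $O(1/m)$ to (2). We analyze the coupled run that always executes the drawn plan.

Fix $b$ and divide the epochs into $m^2$ groups of $m$. For group $k$, start the process of Lemma C.1 at the actual position of $b$, using that group's arms and exponential variables. Let $\Gamma_{k,i}$ be its clock increments. By (1) and monotonicity, the actual position is at least the position of this process after every epoch of the group. Hence $G_{b,i}\ge\sum_k\Gamma_{k,i}$.

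Let $\bar\Gamma_{k,i}$ be the conditional mean of $\Gamma_{k,i}$ given the earlier groups, and put $\bar G_i=\sum_k\bar\Gamma_{k,i}\ge H/\Lambda$. Lemma C.1 with $J=m$, followed by convexity of $u\mapsto1/u$, gives
$$\sum_i\pi_i\frac H{\bar G_i}\le\frac1{m^2}\sum_k\sum_i\pi_i\frac{m\mu}{\bar\Gamma_{k,i}}\le1+O(1/m).$$

Each $\Gamma_{k,i}$ is at most $\Lambda$ times a sum of $m$ exponential variables, so its conditional second moment is $O(m^2\mu^2)$. The martingale $\sum_k(\Gamma_{k,i}-\bar\Gamma_{k,i})$ therefore has $L^2$ norm $O(m^2\mu)=O(H/m)$. In particular, $\mathbb E(\bar G_i-G_{b,i})_+=O(H/m)$.

When the plan is not replaced,
$$\frac H{G_{b,i}}-\frac H{\bar G_i}\le\frac{2\Lambda^2}H(\bar G_i-G_{b,i})_+.$$
Averaging over $\pi$ and taking expectations proves (2). ∎
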